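# Hard Doping Saves Exactly One Position in Semi-Structured SC-LDPC Codes of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—Full termination of a semi-structured $(d_v,d_c)$ spatially-coupled low-density parity-check (SC-LDPC) code fixes $d_v-1$ spatial positions. We determine how many of them variable node doping can save without lowering the density evolution threshold over the binary erasure channel. For all $d_c>d_v\ge3$, every hard or soft pattern that fixes the equivalent of at most $d_v-3$ positions of a long tail-biting chain has threshold at most $0.994\,d_v/d_c$. For sufficiently large $d_v$, we improve the constant to $0.93$, which is provably below the threshold of full termination, and we construct a pattern of $d_v-2$ positions that attains that threshold. Hard doping then saves exactly one position. We also show that, for large $n$, the best threshold with $d_v-n$ doped positions is $(d_v/d_c)(\ln n+\ln\ln n+O(1))/n$, uniformly in the degrees.

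***Index Terms*—Converse bounds, density evolution, doping, rate loss, spatially-coupled LDPC codes.**

## I. Introduction

Spatially-coupled low-density parity-check (SC-LDPC) codes [1], [2] owe their high belief propagation (BP) thresholds [3] to a decoding wave. The wave needs a seed, which is usually supplied by terminating the chain. Each termination costs rate, and a stream that is terminated periodically pays this cost in every period.

A cheaper seed is obtained by fixing fewer variable nodes (VNs). For ensembles with smoothing, Kudekar *et al.* [4] and Cammerer *et al.* [5] found numerically that this can remove about half of the rate loss at no visible cost in threshold. Zhu *et al.* [6] used fixed positions against error propagation under the name *VN doping*.

Sokolovskii, Graell i Amat, and Brännström [7] analyzed doping in the semi-structured ensemble of [8] over the binary erasure channel (BEC). Their scaling law is centered at the BP threshold of the doping pattern, and they observed that this threshold depends strongly on how the doped positions are arranged. For degrees $(5,10)$, three consecutive positions give $0.4783$, while the spaced positions $\{0,2,4\}$ give $0.4979$. Full termination uses four positions and gives $0.4994$.

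This leaves two questions. Can a better arrangement close the remaining gap? Can it save more than one position, especially at larger degrees, where there is more to save? The optimizations in [4], [5] are numerical, as is the study of seeds for a related spin model in [9]. The recent bounds of Kasai [10] for multidimensional coupling give sufficient seed sizes, not necessary ones. We know of no earlier converse for arbitrary patterns beyond the elementary bound (3) below.

In this paper, we bound the threshold of every doping pattern in terms of its total size, for all degrees (Theorem 1). It follows that, at any fixed fraction of the Shannon limit, doping saves only a bounded number of positions. For sufficiently large degrees, we answer both questions: a spaced pattern closes the gap exactly, and no pattern that saves two positions does (Theorems 2 and 3). Finally, we determine the trade-off between threshold and saving when the saving is large (Theorem 4). All results concern density evolution, that is, the limit of large component block length.

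## II. Preliminaries

We write $d=d_v$ and $r=d_c$ and assume $r>d\ge3$. In the semi-structured ensemble, a VN at position $i$ has one edge to each check node (CN) position in the *window* $W_i=\{i,\dots,i+d-1\}$. The $r$ edges of a CN at position $c$ lead to uniformly distributed positions in $V_c=\{c-d+1,\dots,c\}$. Unless stated otherwise, the chain is tail-biting and has $L\ge3d$ positions. Its density evolution is also that of a bi-infinite chain doped with period $L$.

A *doping pattern* fixes a fraction $\alpha_i\in[0,1]$ of the VNs at position $i$. It is *hard* if all $\alpha_i\in\{0,1\}$ and *soft* otherwise. We impose no condition on its support or symmetry. Put
$$b_i=1-\alpha_i,\qquad M=\sum_i\alpha_i,\qquad B_c=\sum_{i\in V_c}b_i .$$
We call $M$ the *mass* of the pattern. If every CN is counted as a constraint, the rate loss is $(d/r)M/(L-M)$. Full termination has mass $d-1$, so a pattern *saves* $d-1-M$ positions.

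We measure the erasure probability $\epsilon$ by the *load* $\lambda=\epsilon r/d$, so that the Shannon limit for rate $1-d/r$ is $\lambda=1$. Let $\lambda^*$ be the threshold load of the doped chain. The threshold of a terminated chain is nonincreasing in its length, and we denote its limit by $\lambda^*_{\rm SC}$. By the converse to the channel coding theorem, $\lambda^*_{\rm SC}\le1$.

## III. Density Evolution and Its Fixed Points

### A. Decoding Thresholds via Subsolutions

Let $q_c$ be the erasure probability of the messages leaving CN position $c$. Density evolution [7, Eqs. (1)–(2)] starts at $q\equiv1$ and iterates
$$q_c\leftarrow1-\Big(1-\frac{T_c}{r}\Big)^{r-1},\qquad T_c=\lambda\sum_{i\in V_c}b_i\prod_{c'\in W_i\setminus\{c\}}q_{c'} .$$
The inverse of the CN update is $t_r(q)=r\big(1-(1-q)^{1/(r-1)}\big)$. Define
$$g_r(q)=q\,t_r(q),\qquad Q_r=g_r^{-1},\qquad X_i=\prod_{c\in W_i}q_c,\qquad S_c=q_cT_c=\lambda\sum_{i\in V_c}b_iX_i .$$
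The function $g_r$ is increasing and convex. As $r\to\infty$, the functions $t_r,g_r,Q_r$ converge locally uniformly to $\tau(q)=-\ln(1-q)$, $g(q)=q\tau(q)$, and $Q=g^{-1}$. Bernoulli's inequality and $1-e^{-z}\le z/(1+z/2)$ give
$$q\le t_r(q)\le\frac{r\,\tau(q)}{r-1+\tau(q)/2}. \tag{1}$$
In particular, $t_r(q)\le\tau(q)$ whenever $\tau(q)\ge2$.

We call $q$ a *subsolution* if $t_r(q_c)\le T_c$ for all $c$ or, equivalently, if
$$g_r(q_c)\le S_c\quad\text{for all }c. \tag{2}$$
Both density evolution and the iteration $q_c\leftarrow Q_r(S_c)$ are monotone and continuous. By the usual comparison argument, both decrease from $q\equiv1$ to the largest subsolution, which satisfies (2) with equality. Thus decoding fails exactly when a nonzero subsolution exists. A subsolution remains one if $\lambda$ is increased or doping is removed.

For example, $B_c\ge d-M$ for every $c$. For $M<d$, constant subsolutions therefore give
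$$\lambda^*\le\lambda^*_{\rm unc}\,\frac{d}{d-M}, \tag{3}$$
where $\lambda^*_{\rm unc}$ is the uncoupled threshold. This bound allows a saving of order $\ln d$ even at $\lambda=1$.

### B. Fixed-Point Profiles

The constructions in Section V use three facts about chains indexed by $\mathbb Z$. The *half-line chain* has $b_i=1$ for $i\ge1$ and $b_i=0$ otherwise.

**Lemma 1.** *(i) The largest subsolution of the half-line chain is nondecreasing. (ii) Let $0\le m\le d$. If a pattern on $\mathbb Z$ is supported on $\{1-m,\dots,0\}$ and is invariant under reversal of this interval, then its largest subsolution is a nondecreasing function of $|c-c_0|$, where $c_0=(d-m)/2$.*

*Proof.* It suffices to show that $q_c\leftarrow Q_r(S_c)$ preserves these properties. We have
$$S_c-S_{c-1}=\lambda(b_cX_c-b_{c-d}X_{c-d}). \tag{4}$$
In case (i), $b_c\ge b_{c-d}$ and $X_c\ge X_{c-d}$. In case (ii), the iteration commutes with reflection about $c_0$. For $c\ge c_0+\frac12$ we have $b_c=1$ and $q_{c+j}\ge q_{c-1-j}$ for all $j\ge0$, so again $X_c\ge X_{c-d}$. ∎

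**Lemma 2.** *The half-line chain has threshold $\lambda^*_{\rm SC}$.*

*Proof.* A subsolution of a terminated chain is a subsolution of the half-line chain. Conversely, suppose that the largest half-line subsolution $q$ at load $\lambda$ is nonzero. It increases to a positive limit. Put $q'_c=q_{\min(c,2k-c)}$ on the terminated chain with VN positions $1,\dots,2k-d$.

A window containing some $c\le k$ either ends by position $k$ or lies within distance $d$ of $k$. Hence $S_c(q')\ge(1-o(1))S_c(q)$ as $k\to\infty$, uniformly in $c\le k$. By symmetry, $q'$ is a subsolution at any fixed load above $\lambda$ once $k$ is large. ∎

The next lemma is a discrete version of the area and potential arguments of [3], [11]. It needs no smoothing parameter.

**Lemma 3.** *Let $\lambda\le1$ and $b_i=1$ for $i\ge1$. Suppose that $q$ satisfies (2) with equality and is nondecreasing for $c\ge0$, with limit $q_\infty>0$. Then $q_\infty\ge d^{-1/(d-2)}$ and*
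$$\lambda\ge\int_{q_0}^{q_\infty}\frac{4\,(g_r(q)-g_r(q_0))}{(1+q)^2}\,dq. \tag{5}$$

*Proof.* The first claim follows from $q_\infty^2\le g_r(q_\infty)=\lambda dq_\infty^d$. For the second, put
$$v_c=\frac{1-q_c}{1+q_c},\qquad \omega_c=v_{c-1}+v_c-2v_\infty,\qquad J=\sum_{c\ge1}(S_c-S_{c-1})\,\omega_c .$$
Since $Q_r$ is concave, $v_c$ is a convex function of $S_c$. The trapezoid rule gives $J\ge2\int_{S_0}^{S_\infty}(v-v_\infty)\,dS$, and integration by parts turns this into the integral in (5).

Now let $\Delta_i=v_i-v_{i+d}\in[0,1]$ for $i\ge0$. In (4), drop the negative term when $c\le d$. Summing by parts and using $\omega_c\to0$, we get
$$J/\lambda\le\sum_{i\ge1}X_i(\Delta_{i-1}+\Delta_i)=X_1\Delta_0+\sum_{i\ge1}(X_i+X_{i+1})\Delta_i .$$
Moreover,
$$(X_i+X_{i+1})\Delta_i=\frac{2(q_i+q_{i+d})}{(1+q_i)(1+q_{i+d})}\,(X_{i+1}-X_i)\le X_{i+1}-X_i .$$
The sum telescopes, so $J\le\lambda$. ∎

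## IV. Limits of Doping

### A. Bounds for All Degrees

The bound (3) is weak because it lets every CN position benefit from the entire mass. To improve it, we adapt the subsolution to the mass that each position actually sees.

**Theorem 1.** *Let $r>d\ge3$ and $L\ge3d$. The following hold for every hard or soft pattern.*

*(a) If $M\le d-3$, then $\lambda^*\le0.994$.*

*(b) If $M\le d-n$ with $n\ge1$, and $t\ge2$ is such that $\eta=(n+1+2n/t)e^{-t}<1$, then*
$$\lambda^*\le\frac{t}{n(1-\eta)} .$$

*Proof of (b).* We have $B_c\ge n$. If $c,c'$ lie in one window, then $|V_c\cup V_{c'}|=d+|c-c'|$, so $B_c+B_{c'}\ge n+|c-c'|$. For $B\ge n$, a window therefore contains at most $2B-n+1$ positions with $B_c\le B$.

Put $\xi=t/n$ and $q_c=1-e^{-\xi B_c}$. For every $i$,
$$\sum_{c\in W_i}(1-q_c)\le\int_n^\infty(2B-n+1)\,\xi e^{-\xi B}\,dB=\eta .$$
If $\lambda(1-\eta)\ge\xi$, then $T_c\ge\xi B_c=\tau(q_c)\ge2$. By (1), $q$ is a subsolution. ∎

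*Proof of (a).* By adding doping, we may assume $M=d-3$. Let $z_c$ be the mass outside $V_c$, so that $B_c=3+z_c$. We show that
$$q_c=e^{-u_c},\qquad u_c=Ue^{-\beta z_c},\qquad U=0.145,\quad\beta=\tfrac34,$$
is a subsolution at $\lambda=0.994$. Since $\tau(q_c)\ge\tau(e^{-U})>2$, it suffices to prove $T_c\ge\tau(q_c)$.

Fix $c$, write $z=z_c$, and let $B_{cc'}=\sum_{i\in V_c\cap V_{c'}}b_i$. The tangent at $A=0.39$ gives $0.994e^{-A}\ge0.9354-0.673A$ for $A\ge0$. Hence
$$T_c\ge0.9354(3+z)-0.673\sum_{c'\ne c}B_{cc'}u_{c'}. \tag{6}$$

Let $\rho$ be the mass in the $d-1$ positions to the right of $V_c$, and let $\ell=z-\rho$. Since $L\ge3d$, the $d-1$ positions to the left of $V_c$ carry mass at most $\ell$. Take $c'=c+j$ with $1\le j<d$, and let $\delta$ be the mass in $V_c\setminus V_{c'}$. Then
$$B_{cc'}=3+z-j+\delta,\qquad z_{c'}\ge\ell+\delta+(\rho-j)_+ .$$
Define $\varphi(m)=\max_{\delta\ge0}(m+\delta)e^{-\beta\delta}$. This function is positive and convex. It equals $m$ for $m\ge1/\beta$ and $e^{\beta m-1}/\beta$ otherwise. Treating $c'=c-j$ in the same way, we bound the sum in (6) by $U[C(\ell,\rho)+C(\rho,\ell)]$, where
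$$C(\ell,\rho)=\sum_{j\ge1}\varphi(3+\ell+\rho-j)\,e^{-\beta(\ell+(\rho-j)_+)} .$$

To eliminate one variable, introduce
$$G(z)=\sum_{j\ge0}(3+z+j)e^{-\beta(z+j)}=(7.38250\ldots+1.89525\ldots z)\,e^{-\beta z}.$$
Increasing $\rho$ by one adds $(3+z)e^{-\beta z}$ to $C(\ell,\rho)$ and subtracts the same amount from $G(\ell+\rho)$. Their sum is thus $1$-periodic in $\rho$. It is also convex for $\rho\in[0,1]$, so it is largest at $\rho=0$. Convexity of $\varphi$ gives $\sum_{j\ge1}\varphi(3+\ell-j)\le\int_{-\infty}^{\ell+5/2}\varphi$. Therefore
$$C(\ell,\rho)+G(z)\le F(\ell):=\Big[\tfrac12\big(\ell+\tfrac52\big)^2+\tfrac89\Big]e^{-\beta\ell}+G(\ell).$$
The polynomial $e^{\beta\ell}F''(\ell)=0.81\ldots+0.97\ldots\ell+0.28\ldots\ell^2$ is positive for $\ell\ge0$. Hence $F(\ell)+F(\rho)\le F(0)+F(z)$, and
$$C(\ell,\rho)+C(\rho,\ell)\le F(0)+F(z)-2G(z)\le11.397+(-3.368+0.605z+0.5z^2)e^{-\beta z}.$$

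Insert this in (6) and use $\tau(e^{-u})\le\ln(1/u)+u/2$. The result is
$$e^{\beta z}\big(T_c-\tau(q_c)\big)\ge(0.1854z-0.2371)e^{\beta z}+0.2561-0.0591z-0.0488z^2 .$$
All nonconstant Taylor coefficients of the first term on the right are positive. Truncating after $z^3$ and using $z^3\ge z^2-z/4$, we bound the right side below by
$$0.019-0.052z+0.023z^2+0.035z^3\ge0.019-0.061z+0.058z^2 .$$
This quadratic has negative discriminant, so it is positive. ∎

### B. A Sharper Bound for Large Degrees

In [7], the success of a doping point is decided at a local minimum of the number of degree-one CNs. Guided by this observation, we stop the decoder at an intermediate state and test a weighted sum of the fixed-point equations there.

**Theorem 2.** *Fix $\lambda\in(0,1]$ and a real $n$ with*
$$\lambda n\ge2.57+2.8\ln(1/\lambda). \tag{7}$$
*For all sufficiently large $d$, all $r>d$, and all $L\ge3d$, every hard or soft pattern with $M\le d-n$ has $\lambda^*\le\lambda$. In particular, for large $d$, $M\le d-3$ implies $\lambda^*\le0.93$.*

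We need an estimate for the decreasing function $\gamma(u)=g(e^{-u})$.

**Lemma 4.** *For $0<u\le\frac13$, we have $\gamma(u)\le1.03\ln(1/u)-u/6-1/6$.*

*Proof.* Since $\gamma(u)\le e^{-u}(\ln(1/u)+u/2)$, it suffices to show that $H(u)+0.03\ln(1/u)\ge1/6$, where
$$H(u)=(1-e^{-u})\ln(1/u)-ue^{-u}/2-u/6 .$$
On this interval, $H''(u)\le e^{-u}(1+\ln u)+(1-2e^{-u})/u<0$. Also $H(0^+)=0$, $H(0.02)>0.064$, $H(0.1)>0.157$, and $H(1/3)>0.136$. By concavity, $H$ is at least $3.2u$, $0.04+1.16u$, and $0.136$ on the three resulting subintervals. On the first two, apply $au+0.03\ln(1/u)\ge0.03(1+\ln(a/0.03))$. On the third, use $0.136+0.03\ln3>1/6$. ∎

*Proof of Theorem 2.* Suppose that decoding succeeds at load $\lambda$. Then the iterates $q^{(k)}$ of $q_c\leftarrow Q_r(S_c)$ decrease from one to zero. By monotonicity, every $q$ between $q^{(k+1)}$ and $q^{(k)}$ satisfies $g_r(q_c)\ge S_c$. Interpolating linearly, we find such a $q$ with $\min_iX_i=1/e$.

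Write $q_c=e^{-u_c}$ and $\mu=\lambda(1-1/r)$. The largest sum of $u_c$ over a window is one, and (1) gives
$$\gamma(u_c)\ge\mu\sum_{i\in V_c}b_iX_i\ge\mu B_c/e . \tag{8}$$
For large $d$, (7) implies $\mu n/e>0.94>\gamma(1/3)$, so all $u_c<1/3$.

We first localize $u$. Let $c^*$ minimize $B_c$, and let $I$ be a window centered at $c^*$. For $c\notin I$,
$$2B_c\ge B_c+B_{c^*}\ge|V_c\cup V_{c^*}|-M\ge d/2 .$$
By (8), such a position has $1-q_c\le e^{-\mu d/(4e)}$. The positions outside $I$ thus contribute at most $\delta=2de^{-\mu d/(4e)}=o(1)$ to any window sum. In particular, $\sum_{c\in I}u_c\in[1-\delta,1]$.

Label $I$ as $\{1,\dots,d\}$ and set
$$p_j=\frac{u_j}{u_1+\dots+u_d},\qquad s_j=p_1+\dots+p_j,\qquad a_i=\sum_{j\in W_i\cap I}p_j .$$
Let $h(a)=ae^{-a}\le1/e$ and $\nu=\mu e^{-\delta}$. Multiply the first inequality in (8) by $p_c$ and sum, omitting positions with $p_c=0$. Since $X_i\ge e^{-a_i-\delta}$,
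$$\sum_jp_j\gamma(u_j)\ge\nu\sum_ib_ih(a_i)\ge\nu\Big(\sum_ih(a_i)-\frac Me\Big).$$

The windows that meet $I$ give $a_i=1$ once, and $a_i=s_j$ and $a_i=1-s_j$ for each $1\le j<d$. The function $k(s)=(e^{-s}-e^{-1})/(1-s)=\int_0^1e^{-s-\theta(1-s)}d\theta$ is convex, so
$$h(s)+h(1-s)-e^{-1}=s(1-s)\,[k(s)+k(1-s)]\ge\kappa\,s(1-s),$$
where $\kappa=2k(1/2)\in(0.954,1)$. Consequently,
$$\sum_jp_j\gamma(u_j)\ge\frac{\nu n}e+\nu\kappa\sum_js_j(1-s_j). \tag{9}$$

It remains to optimize over the profile. We do so level by level, as in the classical interface estimate of Modica and Mortola [12]. The error formula of the trapezoid rule for a quadratic gives
$$\sum_js_j(1-s_j)\ge\sum_{j:\,p_j>0}\Big[\frac1{p_j}\int_{s_{j-1}}^{s_j}s(1-s)\,ds-\frac{p_j^2}6\Big].$$
Combine this with (9) and Lemma 4. Since $\nu\kappa\le1$, the terms in $p_j^2$ can be dropped, and we obtain
$$\frac{\nu n}e\le\int_0^1\max_{p>0}\Big[1.03\ln\frac1p-\frac{\nu\kappa\,s(1-s)}p\Big]ds-\frac16+O(\delta)=1.03\Big(1+\ln\frac{1.03}{\nu\kappa}\Big)-\frac16+O(\delta).$$
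As $d\to\infty$, this gives $\lambda n\le2.562+2.8\ln(1/\lambda)+o(1)$, uniformly in $r$, $L$, and the pattern. This contradicts (7). Finally, $(\lambda,n)=(0.93,3)$ satisfies (7). ∎

## V. Optimal Doping Patterns

### A. Attaining the Threshold of Full Termination

The spaced pattern $\{0,2,4\}$ of [7] is a block of $d$ positions with two undoped *holes*. We keep this structure and move the holes away from the ends of the block:
$$\mathcal D^\star=\{0,1,\dots,d-1\}\setminus\{7,\,d-8\}.$$

**Theorem 3.** *There is an absolute constant $d_0$ such that the following hold for all $r>d\ge d_0$ and $L\ge3d$.*

*(a) Hard doping of the $d-2$ positions in $\mathcal D^\star$ gives $\lambda^*\ge\lambda^*_{\rm SC}$, and $\lambda^*\to\lambda^*_{\rm SC}$ as $L\to\infty$.*

*(b) Every hard or soft pattern with $M\le d-3$ has $\lambda^*\le0.93<0.94\le\lambda^*_{\rm SC}$.*

*Hence the least number of hard-doped positions that attains $\lambda^*_{\rm SC}$ is exactly $d-2$.*

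*Proof of (b).* By Theorem 2, only the last inequality remains. Suppose that the half-line chain fails at $\lambda=0.94$ for arbitrarily large $d$. Its largest subsolution has $q_0=0$, so Lemmas 1 and 3 and Fatou's lemma give
$$0.94\ge\int_0^1\frac{4q\,\tau(q)}{(1+q)^2}\,dq=\frac{\pi^2}3-2\ln^22-2\ln2=0.9426\ldots,$$
a contradiction. Now apply Lemma 2. ∎

*Proof of (a).* The doped chain contains $L-d$ consecutive undoped positions. Its threshold is therefore at most that of a terminated chain of this length, so $\limsup_L\lambda^*\le\lambda^*_{\rm SC}$.

For the lower bound, fix $\lambda<\lambda^*_{\rm SC}\le1$. A tail-biting subsolution extends periodically to $\mathbb Z$ and remains a subsolution when all doping points but one are removed. It thus suffices to consider a single doping point on $\mathbb Z$.

Shift the block to $\{1-d,\dots,0\}$. The holes then have windows $[-7,d-8]$ and $[8-d,7]$. By Lemma 1, the largest subsolution $q$ is even in $c$ and nondecreasing for $c\ge0$. We first show that $q$ is small near the holes. We then show that the two holes together contribute less to the CNs than one ordinary position would.

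*Step 1: $q_1\cdots q_7\le0.46$ for large $d$.* Put $x_j=q_j\cdots q_7$ and $x=x_1$. Since $\lambda\le1$,
$$q_c\le Q_r\big(2q_0x^2+x_1+\dots+x_c\big),\qquad 0\le c\le7. \tag{10}$$
By compactness, it suffices to show that $x<0.46$ in the largest solution of the eight inequalities (10), with $Q_r$ replaced by $Q$. That solution satisfies them with equality and has $q_0=1-e^{-2x^2}$, since otherwise a coordinate could be increased.

Let $\sigma(x)=2x^2(1-e^{-2x^2})$. The equation for $q_1$ determines $x_2=x/q_1$. The equations for $q_2,\dots,q_7$, together with $x_j\le1$, bound it:
$$x_2=\zeta(x):=\frac{x}{Q(\sigma(x)+x)},\qquad x_2\le\Pi(x):=\prod_{j=0}^5Q\big(\sigma(x)+x+\zeta(x)+j\big). \tag{11}$$

We claim that $\zeta$, and hence $\Pi$, is nondecreasing on $[0.46,1]$. Put $S=\sigma+x$ and $q=Q(S)$. Since $\tau(q)\ge S$,
$$qg'(q)=S+S\,\frac{e^{\tau(q)}-1}{\tau(q)}\ge S+e^S-1\ge S+3\sigma .$$
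The last step uses $\ln(1+3\sigma)-\sigma\le\ln3-\frac23<x$. As $x\sigma'\le4\sigma$, we conclude that
$$x(\ln\zeta)'=1-\frac{x\sigma'+x}{qg'(q)}\ge0 .$$

In Table I, consecutive nodes $x'<x''$ always satisfy $\zeta(x')>\Pi(x'')$. By monotonicity, $\zeta>\Pi$ on all of $[0.46,1]$. Hence (11) forces $x<0.46$.

**Table I.** The functions in (11), to within $10^{-4}$. Here $Q(S)=1-e^{-t}$, where $t>0$ solves $t(1-e^{-t})=S$.

| $x$ | $\zeta(x)$ | $\Pi(x)$ | $x$ | $\zeta(x)$ | $\Pi(x)$ |
|---|---|---|---|---|---|
| 0.460 | 0.7391 | 0.7094 | 0.700 | 0.8703 | 0.8562 |
| 0.495 | 0.7605 | 0.7322 | 0.725 | 0.8837 | 0.8694 |
| 0.535 | 0.7834 | 0.7579 | 0.750 | 0.8974 | 0.8819 |
| 0.570 | 0.8023 | 0.7800 | 0.780 | 0.9143 | 0.8960 |
| 0.600 | 0.8181 | 0.7985 | 0.815 | 0.9348 | 0.9111 |
| 0.625 | 0.8311 | 0.8135 | 0.870 | 0.9688 | 0.9319 |
| 0.650 | 0.8441 | 0.8282 | 1.000 | 1.0589 | 0.9667 |
| 0.675 | 0.8571 | 0.8425 | | | |

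*Step 2: replacing the holes by one position.* Return to the largest subsolution on $\mathbb Z$, and put $P=q_1\cdots q_{d-8}$ and $w=q_{d-7}\cdots q_{d-1}$. We claim that $2x\le w$.

If $w\ge0.92$, this follows from Step 1. Suppose that $w<0.92$. CN position $1$ sees three undoped positions. By symmetry, each contributes at most $q_2\cdots q_{d-8}$ to $T_1$. By monotonicity, each of these $d-9$ factors is at most $w^{1/7}$. For large $d$, therefore,
$$x\le q_1\le T_1\le3w^{(d-9)/7}\le w/2 .$$

Each hole has $X_i=q_0Px$, whereas $X_0=q_0Pw$. Thus $X_0$ is at least the sum over both holes. Moreover, $W_0$ contains every nonnegative CN position adjacent to a hole, and no other undoped position $i\le0$ is adjacent to a nonnegative CN position.

Set $q_c=0$ for $c<0$ and keep the other entries. By the preceding comparison, the result is a subsolution of the half-line chain whose first undoped position is $0$. By Lemma 2 it vanishes, and hence so does $q$. ∎

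### B. Saving Many Positions

When many positions are saved, consecutive doping nearly meets Theorem 1(b).

**Theorem 4.** *Let $\lambda^*_{\max}$ be the supremum of $\lambda^*$ over hard and soft patterns with $M\le d-n$. As the integer $n\to\infty$, uniformly in $r>d\ge n$ and $L\ge3d$,*
$$\ln n+\ln\ln n\;\le\;n\lambda^*_{\max}\;\le\;\ln n+\ln\ln n+1+o(1).$$
*For large $n$, doping $d-n$ consecutive positions achieves the lower bound.*

*Proof.* Put $\Lambda=\ln n+\ln\ln n$. Theorem 1(b) with $t=\Lambda$ has $\eta\sim1/\ln n$, which gives the upper bound.

For the lower bound, take $\lambda=\Lambda/n$. As before, it suffices to dope $\{1-d+n,\dots,0\}$ on $\mathbb Z$. Let $q$ be the largest subsolution, and let $\bar q=\max_{0\le c\le n}q_c$. A CN position $c\in[0,n]$ sees $n$ undoped positions. Their windows meet $[0,n]$ in sets of sizes $n-c+1,\dots,n$ and $c+1,\dots,n$. These sizes dominate $1,\dots,n$, so
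$$t:=t_r(\bar q)\le\lambda\sum_{j=0}^{n-1}\bar q^{\,j}. \tag{12}$$

Suppose that $\bar q\ge1/2$, and put $y=1-\bar q$. Then $1/2\le t\le\Lambda$ and $ty\le\lambda$. Since $r>n$, we also have $y\ge(1-t/r)^r\ge(1-o(1))e^{-t}$. It follows that $t\sim\ln n$ and $\Lambda y\to0$. By (12),
$$t\le\Lambda\,\frac{1-e^{-ny}}{n(1-e^{-y})}\le\Lambda\,\frac{1+y}{1+ny/2}.$$
With $\theta=\Lambda-t\ge0$, this yields $(1-o(1))e^\theta\le tny\le2\theta+o(1)$. That is impossible for large $n$, because $e^\theta\ge\max(1,e\theta)$.

Hence $q_n<1/2$. If $q$ were nonzero, Lemma 1 would allow us to apply Lemma 3 with the origin moved to $n$. Since $g_r(q)-g_r(1/2)\ge(q-1/2)/2$ for $q\ge1/2$, and $q_\infty\to1$, we would get $\lambda\ge1/16-o(1)$. This contradicts $\lambda\to0$. ∎

## VI. Numerical Results

Consider the $(5,10)$ ensemble of [7] and patterns of mass at most two. The elementary bound (3) gives an erasure threshold of at most about $0.569$, which exceeds the Shannon limit. Theorem 1(a) gives $0.497$, which is below the value $0.4979$ computed in [7] for $\{0,2,4\}$. Thus no pattern of mass two, however it is spread along the chain, matches that spaced pattern.

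For larger savings, Theorem 1(b) with $(n,t)=(6,3.9)$, $(11,4.5)$, and $(21,5.3)$ applies at every degree. Saving $5$, $10$, or $20$ positions limits the threshold to $82\%$, $51\%$, or $30\%$ of the Shannon limit, respectively. For sufficiently large $d$, Theorem 2 shows that a soft pattern with $\lambda^*>0.99$ saves fewer than $1.63$ positions.

## VII. Conclusion

At any fixed fraction of the Shannon limit, VN doping of semi-structured SC-LDPC codes can dispense with only an $O(1/d_v)$ fraction of the bits fixed by full termination. For sufficiently large $d_v$, hard doping saves exactly one position without loss of threshold. We have not made the required degree explicit, and we locate the best soft saving in that regime only between one and two positions. The results do not bound error rates at finite component block length.

The converse bounds are specific to fixing VNs. Terminations that alter the CNs have been observed numerically to preserve the threshold at a cost independent of $d_v$ [13]. Our results show that, for the semi-structured ensemble, gains of that size cannot come from the choice of doping pattern.
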